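# A self-adaptive method with the exact optimal rate for consistent generalized split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Self-adaptive methods for split problems avoid computing operator norms. We show that, when cost is counted in applications of the linear operators, ignorance of the norms costs nothing. Consider a consistent problem $Ax\in Q$ in Hilbert spaces, where $Q$ is closed and convex, and let $d$ be the distance from the starting point to the solution set. We give a method with closed-form step sizes and no parameters which converges strongly to the nearest solution and satisfies $\operatorname{dist}(Ax_n,Q)\le \|A\|d/(2n+1)$ for every $n$. An iteration applies $A$ once, $A^*$ once and the projection onto $Q$ at most three times. No deterministic method that applies $A^*$ at most $n$ times has a better dimension-free guarantee, even if it knows $\|A\|$ and $Q$ is a single point. We also give sharp bounds for averaged mappings (using resolvents), for an exactly enforced domain constraint (using the norm) and for inconsistent problems (using an exact scalar search).

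**Mathematics Subject Classification** 90C25 · 65K10 · 47J25 · 68Q25

## 1 Introduction

In many inverse problems, constraints are imposed both on an unknown and on several of its linear images. Gebrie and Bedane [10] studied the *generalized split system of common fixed-point problem* (GSSCFP), which asks for

$$x\in\bigcap_{i=1}^N F(U_i)\quad\text{such that}\quad A_kx\in\bigcap_{j=1}^M F(T_j),\qquad k=1,\dots,R. \tag{1}$$

Here $U_i$ and $T_j$ are averaged mappings of real Hilbert spaces $H_1$ and $H_2$, the operators $A_k:H_1\to H_2$ are bounded and linear, and $F(\cdot)$ denotes the fixed-point set.

Put $H=H_1$ and $K=H_1^N\times H_2^{MR}$. Let $Ax\in K$ consist of $N$ copies of $x$ and $M$ copies of each $A_kx$, and let $T$ act on these blocks by the corresponding $U_i$ and $T_j$. Then $\|A\|^2=N+M\|\sum_kA_k^*A_k\|$, and with $Q=F(T)$ problem (1) reads

$$\text{find } x\in H \text{ such that } Ax\in Q. \tag{2}$$

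When the mappings are projections, (1) is the generalized multiple-set split feasibility problem, and $T=P_Q$. This includes the split feasibility problem of Censor and Elfving [5]. We denote the solution set by $\Gamma$ and write

$$r(x)=\operatorname{dist}(Ax,Q),\qquad d=\operatorname{dist}(x_0,\Gamma).$$

Thus $r(x)^2$ is the sum of the squared violations of all constraints, including those in $H_1$.

The CQ algorithm [4] needs an operator norm to set its step size. López et al. [15] replaced the norm by a quotient computed at the current point. The method of [10] combines this idea with inertia:

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\rho_n\frac{\|(I-T)Ay_n\|^2}{\|A^*(I-T)Ay_n\|^2}\,A^*(I-T)Ay_n. \tag{3}$$

Weak convergence is proved in [10], and the evidence for acceleration is numerical. This leaves two questions. How fast can a method for (2) be? How much of that speed is lost by not knowing $\|A\|$?

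For projections, the optimal *order* is known to be $1/n$. Applied to $r^2/2$, the fast gradient method [3] gives $r(x_n)\le2\|A\|d/(n+1)$. The optimized gradient method [13] replaces $2$ by $\sqrt2$ and is exactly optimal for general smooth convex functions [8]. It has a norm-free version with exact line search [9], and accelerated level methods [14] also reach the order $1/n$ without the norm.

For a linear equation, that is, when $Q$ is one point, the Chebyshev and conjugate gradient methods give the smaller bound $\|A\|d/(2n+1)$; see Nemirovsky [16]. That analysis uses polynomials in $A^*A$ and does not apply to general convex sets. Exact minimax rates are also known for a single nonexpansive or monotone operator [12, 18]. We know of no such result for (2).

We answer both questions exactly. With $n$ applications of $A^*$, the optimal worst-case residual of deterministic methods for consistent problems (2) is

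$$\frac{\|A\|\,d}{2n+1}.$$

One explicit method attains this value for all $n$ at once, without knowing $\|A\|$ or $d$, and it converges strongly. In this measure of cost, convex split feasibility with an unknown norm is exactly as hard as a linear equation with a known norm.

Several ingredients come from earlier work. With a known norm, our reflection and averaging scheme is a primal–dual iteration with relaxation $2$ [6], or equivalently an ergodic Peaceman–Rachford iteration in a larger space [7, 17]. The projection onto two half-spaces is Haugazeau's [11], and it was used for norm-free primal–dual splitting in [1]. The lower bound follows Nemirovsky's resisting-oracle method. The main new ingredients are a potential that stays nonnegative for *every* value of $\|A\|$ that has not yet been excluded, and a closed-form step size that preserves this property with no loss.

Section 2 collects standard facts. Section 3 contains the method, its analysis and the lower bound. Section 4 treats averaged mappings, domain constraints and inconsistent problems. Section 5 gives a worked example and compares guarantees.

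## 2 Preliminary

All spaces are real Hilbert spaces. The following facts can be found in [2].

**Definition 2.1** A mapping $T$ is *$\xi$-averaged*, where $0<\xi<1$, if $T=(1-\xi)I+\xi S$ with $S$ nonexpansive. A $\frac12$-averaged mapping is called *firmly nonexpansive*.

**Lemma 2.2** *Let $T$ be $\xi$-averaged. Then $F(T)$ is closed and convex, and*
$$\langle (I-T)v-(I-T)w,v-w\rangle\ge\tfrac1{2\xi}\|(I-T)v-(I-T)w\|^2 .$$
*If $v_n\rightharpoonup v$ and $(I-T)v_n\to0$, then $v\in F(T)$.*

In particular, if $P$ is firmly nonexpansive, then $I-P$ is monotone and nonexpansive, and

$$\langle v-Pv,\,Pv-q\rangle\ge0\qquad\text{for all } v \text{ and all } q\in F(P). \tag{4}$$

**Lemma 2.3** *The projection $P_Q$ onto a nonempty closed convex set is firmly nonexpansive, and $I-P_Q$ is the gradient of $\frac12\operatorname{dist}(\cdot,Q)^2$.*

**Lemma 2.4** *The everywhere defined firmly nonexpansive mappings are exactly the resolvents $J_G=(I+G)^{-1}$ of maximal monotone operators $G$. Moreover, $F(J_{\gamma G})=G^{-1}(0)$ for all $\gamma>0$.*

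## 3 Main result

We work under the following assumptions.

- (A1) $A:H\to K$ is a nonzero bounded linear operator.
- (A2) $P:K\to K$ is firmly nonexpansive and $F(P)=Q$.
- (A3) $\Gamma\neq\emptyset$ and, to exclude a trivial case, $x_0\notin\Gamma$.

The main case is $P=P_Q$. Other choices are used in Sect. 4.1.

**Algorithm 3.1** Choose $x_0\in H$. Set $z_0=x_0$, $s_0=0$, $b_0=0$, $\beta_{-1}=+\infty$ and $n=0$.

**STEP 1.** If $b_n=0$, set $\beta_n=\beta_{n-1}$ and $y_n=z_n$, and go to STEP 3. Otherwise set
$$\beta_n=\min\Big\{\beta_{n-1},\frac{\|b_n\|^2}{\|Ab_n\|^2}\Big\},\qquad \tau_n=\min\Big\{\beta_n,\frac{\|s_n\|^2}{2\|b_n\|^2}\Big\}.$$

**STEP 2.** Define
$$\delta_n(t)=\frac{\beta_n}{\|b_n\|^2}\big\langle (I-P)(Az_n-tAb_n+s_n),\,Ab_n\big\rangle$$
and $c_n=\delta_n(\tau_n)$. Set $y_n=z_n-\eta_nb_n$, where
$$\eta_n=\begin{cases}\tau_n+c_n,&\text{if }|\delta_n(\tau_n+c_n)|\ge|c_n|/2,\\ \tau_n+\frac34c_n,&\text{otherwise.}\end{cases}$$

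**STEP 3.** Set $p_n=P(Ay_n+s_n)$, $u_n=Ay_n+s_n-p_n$ and
$$x_n=\frac{2(y_0+\dots+y_{n-1})+y_n}{2n+1}.$$

**STEP 4.** Set $s_{n+1}=2u_n-s_n$, $b_{n+1}=A^*s_{n+1}$ and $a_n=\frac12(b_n+b_{n+1})$.

**STEP 5.** Let $z_{n+1}$ be the projection of $x_0$ onto $D_n\cap E_n$, where
$$D_n=\{x:\langle x_0-z_n,x-z_n\rangle\le0\},\qquad E_n=\{x:\langle a_n,x\rangle\le\langle u_n,p_n\rangle\}.$$
Increase $n$ by one and return to STEP 1.

**Remark 3.2** STEP 5 is explicit. If $z_n\in E_n$, then $z_{n+1}=z_n$. Otherwise $z_{n+1}=P_{E_n}x_0$, provided that this point lies in $D_n$. In the remaining case
$$z_{n+1}=z_n-\frac{\langle a_n,z_n\rangle-\langle u_n,p_n\rangle}{\|\tilde a\|^2}\,\tilde a,$$
where $\tilde a$ is the component of $a_n$ orthogonal to $z_n-x_0$. Hence $Az_{n+1}$ is a known linear combination of $Ax_0$, $Az_n$, $Ab_n$ and $Ab_{n+1}$.

Computing $x_n$ therefore takes $n$ applications of $A^*$ and $n+1$ of $A$. An iteration evaluates $P$ at most three times, and only a fixed number of vectors is stored.

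Write $\bar x=P_\Gamma x_0$ and $t_*=\|A\|^{-2}$. Let $\langle\!\langle v_k\rangle\!\rangle_n$ denote the average of $v_0,\dots,v_n$ with weights proportional to $2,\dots,2,1$, so that $x_n=\langle\!\langle y_k\rangle\!\rangle_n$. By construction, $a_n=A^*u_n$ and $s_{n+1}-s_n=2(Ay_n-p_n)$. Summing the last identity gives

$$Ax_n-\langle\!\langle p_k\rangle\!\rangle_n=\frac{u_n}{2n+1}. \tag{5}$$

Our main task is therefore to prove that $\|u_n\|\le\|A\|d$.

**Lemma 3.3** *The algorithm is well defined, $b_1\ne0$, and for all $n\ge0$,*

$$\|z_n-x_0\|^2+\|z_n-\bar x\|^2\le d^2,\qquad \|z_n-x_0\|^2+\|z_{n+1}-z_n\|^2\le\|z_{n+1}-x_0\|^2. \tag{6}$$

*Proof* Since $\|b_n\|^2=\langle s_n,Ab_n\rangle$, we have $Ab_n\ne0$ whenever $b_n\neq0$. By (4), $\Gamma\subset E_n$. Also $D_0=H$, and the projection property gives $D_n\cap E_n\subset D_{n+1}$. By induction, $\Gamma\subset D_n\cap E_n$, so this set is nonempty.

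Every $x\in D_n$ satisfies $\|x-x_0\|^2\ge\|z_n-x_0\|^2+\|x-z_n\|^2$. Taking $x=\bar x$ and $x=z_{n+1}$ proves (6). Finally, (4) gives $\langle b_1,x_0-\bar x\rangle\ge2\|u_0\|^2>0$. ∎

For the analysis, set $\tau_0=\eta_0=0$, and set $\tau_n=\eta_n=\beta_n$ if $n\ge1$ and $b_n=0$. Then

$$t_*\le\beta_n\le\beta_1<\infty,\qquad t_*/2\le\tau_n\le\beta_n\qquad(n\ge1). \tag{7}$$

Thus the unknown number $t_*$ always lies in $[0,\beta_n]$, which for $n=0$ means $[0,\infty)$. The next lemma shows that $\eta_n$ is suitable for all points of this interval at once.

Put $\mu_n=\langle a_n,b_n\rangle/\|b_n\|$, with $\mu_n=0$ if $b_n=0$.

**Lemma 3.4** *If $b_n\ne0$, then*

$$(\eta_n-\tau_n)\|b_n\|=\omega_n\beta_n\mu_n\quad\text{for some }\omega_n\in[1,3]. \tag{8}$$

*For all $n\ge0$ and all $t\in[0,\beta_n]$,*

$$(t-\tau_n)^2\|b_n\|^2+4t(\eta_n-t)\langle a_n,b_n\rangle\ \ge\ \big((t-\tau_n)\|b_n\|-2t\mu_n\big)^2. \tag{9}$$

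*Proof* Both sides of (9) vanish if $b_n=0$, so assume $b_n\ne0$. Since $\delta_n(\eta_n)=\beta_n\mu_n/\|b_n\|$, statement (8) says that $\eta_n-\tau_n=\omega_n\delta_n(\eta_n)$. This is clear if $c_n=0$.

Suppose $c_n\ne0$. The function $\delta_n$ is nonincreasing and $1$-Lipschitz, because $I-P$ is monotone and nonexpansive and $\beta_n\|Ab_n\|^2\le\|b_n\|^2$. Hence $h(\theta)=\delta_n(\tau_n+\theta c_n)/c_n$ is nonincreasing and $1$-Lipschitz, with $h(0)=1$. In particular, $0\le h(1)\le1$.

If $h(1)\ge\frac12$, then $\omega_n=1/h(1)\in[1,2]$. Otherwise $\frac14\le h(\frac34)\le\frac34$, and $\omega_n=\frac34/h(\frac34)\in[1,3]$. This proves (8).

By (8), the left side of (9) minus its right side equals $4t(\omega_n\beta_n-t)\mu_n^2$, which is nonnegative. ∎

Define the potential
$$\Phi_n(t)=\|z_n-x_0\|^2-t\|s_n\|^2+t^2\|b_n\|^2,\qquad m_n=\Phi_n(\tau_n).$$
The point $\tau_n$ minimizes $\Phi_n$ on $[0,\beta_n]$. Therefore $m_n\le\Phi_n(0)\le d^2$ and

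$$\Phi_n(t)\ge m_n+(t-\tau_n)^2\|b_n\|^2\qquad(0\le t\le\beta_n). \tag{10}$$

**Lemma 3.5** *We have $m_0=0$ and*

$$m_{n+1}\ge m_n+\|z_{n+1}-z_n+2\tau_{n+1}a_n\|^2+\big((\tau_{n+1}-\tau_n)\|b_n\|-2\tau_{n+1}\mu_n\big)^2. \tag{11}$$

*In particular, $0\le m_n\le d^2$ for all $n$.*

*Proof* Clearly $\Phi_0=0$. Put $\Delta=z_{n+1}-z_n$. By STEP 4,

$$\|s_{n+1}\|^2-\|s_n\|^2=4\langle u_n,u_n-s_n\rangle,\qquad \|b_{n+1}\|^2-\|b_n\|^2=4\langle a_n,a_n-b_n\rangle. \tag{12}$$

Since $z_{n+1}\in E_n$, $z_n=y_n+\eta_nb_n$ and $Ay_n-p_n=u_n-s_n$, we have
$$\langle a_n,\Delta\rangle\le\langle u_n,p_n-Az_n\rangle=-\langle u_n,u_n-s_n\rangle-\eta_n\langle a_n,b_n\rangle .$$
Together with (6) and (12), this gives, for $t\ge0$,
$$\begin{aligned}
\Phi_{n+1}(t)-\Phi_n(t)&\ge\|\Delta\|^2-4t\langle u_n,u_n-s_n\rangle+4t^2\langle a_n,a_n-b_n\rangle\\
&\ge\|\Delta+2ta_n\|^2+4t(\eta_n-t)\langle a_n,b_n\rangle .
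\end{aligned}$$
Take $t=\tau_{n+1}\in[0,\beta_n]$, and apply (10) and then (9). ∎

**Lemma 3.6** *Let $\sigma_n=\langle u_n,p_n-A\bar x\rangle$. Then $\sigma_n\ge0$ and*

$$\|u_n\|^2+2\sigma_n\le\|A\|^2d^2\qquad(n\ge0). \tag{13}$$

*Proof* The sign of $\sigma_n$ follows from (4). Let $t=t_*$, $e=z_n-tb_n-\bar x$ and $v=Ae+s_n$. Using $t\|Ae\|^2\le\|e\|^2$ and then (6), we obtain
$$\begin{aligned}
t\|v\|^2&\le\|e\|^2+2t\langle b_n,e\rangle+t\|s_n\|^2\\
&=\|z_n-\bar x\|^2-t^2\|b_n\|^2+t\|s_n\|^2\le d^2-\Phi_n(t).
\end{aligned}$$
Next, $u_n+p_n-A\bar x=v+(t-\eta_n)Ab_n$, so
$$\begin{aligned}
\|u_n\|^2+2\sigma_n&=2\langle u_n,v\rangle-\|u_n\|^2+2(t-\eta_n)\langle a_n,b_n\rangle\\
&\le\|v\|^2+2(t-\eta_n)\langle a_n,b_n\rangle .
\end{aligned}$$
By (9), $2t(t-\eta_n)\langle a_n,b_n\rangle\le\frac12(t-\tau_n)^2\|b_n\|^2$. Consequently,
$$t\big(\|u_n\|^2+2\sigma_n\big)\le d^2-\Phi_n(t)+\tfrac12(t-\tau_n)^2\|b_n\|^2\le d^2,$$
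where the last inequality uses (10) and $m_n\ge0$. ∎

**Lemma 3.7** *We have $a_n\to0$ and $\limsup_n\|x_n-x_0\|\le d$. If every weak cluster point of $\{x_n\}$ lies in $\Gamma$, then $x_n\to\bar x$.*

*Proof* By (6), $z_{n+1}-z_n\to0$. Since $m_n\le d^2$, both squares in (11) are summable. In view of (7), it follows that $a_n\to0$. Hence $\mu_n\to0$ and $(\tau_{n+1}-\tau_n)b_n\to0$. By (8), also $(\eta_n-\tau_n)b_n\to0$. Therefore
$$\eta_nb_n+\eta_{n+1}b_{n+1}=(\eta_n-\tau_n)b_n+(\tau_n-\tau_{n+1})b_n+2\tau_{n+1}a_n+(\eta_{n+1}-\tau_{n+1})b_{n+1}\to0 .$$
Since $\|z_n-x_0\|\le d$, we get $\limsup_n\|\frac12(y_n+y_{n+1})-x_0\|\le d$. The same bound holds for $x_n$, because

$$x_n=\frac1{2n+1}\Big(x_0+\sum_{k=0}^{n-1}(y_k+y_{k+1})\Big). \tag{14}$$

The only point of $\Gamma$ within distance $d$ of $x_0$ is $\bar x$. So the hypothesis on cluster points implies $x_n\rightharpoonup\bar x$. Together with $\limsup_n\|x_n-x_0\|\le\|\bar x-x_0\|$, this gives strong convergence. ∎

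**Theorem 3.8** *Assume (A1)–(A3) with $P=P_Q$. The sequence generated by Algorithm 3.1 converges strongly to $P_\Gamma x_0$, and*

$$\operatorname{dist}(Ax_n,Q)\le\frac{\|u_n\|}{2n+1}\le\frac{\|A\|\,d}{2n+1}\qquad\text{for all }n\ge0. \tag{15}$$

*Proof* Each $p_k$ lies in the convex set $Q$, and so does $\langle\!\langle p_k\rangle\!\rangle_n$. Thus (15) follows from (5) and (13). The function $r$ is convex and continuous, hence weakly lower semicontinuous. By (15), all weak cluster points of $\{x_n\}$ lie in $\Gamma$, and Lemma 3.7 applies. ∎

The middle term of (15) is computable and can serve as a stopping criterion. We now show that the last term cannot be improved.

**Theorem 3.9** *Let $n\ge0$, $H=K=\ell_2$ and $x_0=0$. Consider any deterministic method that is given $Q$, $\|A\|$ and $d$, and otherwise accesses $A$ only through at most $n$ products with $A^*$ and any prescribed finite number of products with $A$. There is a consistent problem (2), with $Q$ a single point and $d>0$, on which its output $x$ satisfies*
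$$\operatorname{dist}(Ax,Q)\ge\frac{\|A\|\,d}{2n+1}.$$

*Proof* Let $e_0,\dots,e_n\in H$ and $f_0,\dots,f_n\in K$ be orthonormal systems, to be chosen below. Put $\theta_j=\langle x,e_j\rangle/2$ for $j<n$ and $\theta_n=\langle x,e_n\rangle/\sqrt2$, and define

$$Ax=\sqrt2\,\theta_0f_0+\sum_{j=1}^n(\theta_j-\theta_{j-1})f_j,\qquad Q=\{q\},\quad q=\sqrt2f_0. \tag{16}$$

Then $\|Ax\|^2\le4\sum_{j<n}\theta_j^2+2\theta_n^2\le\|x\|^2$. Equality holds for the vector in the span of the $e_j$ with $\theta_j=(-1)^j$, so $\|A\|=1$. The solutions are the vectors with all $\theta_j=1$, so $d^2=4n+2$.

If $x\perp e_n$, the Cauchy–Schwarz inequality gives
$$1=(1-\theta_0)+\sum_{j=1}^n(\theta_{j-1}-\theta_j)\le\big(n+\tfrac12\big)^{1/2}\|Ax-q\|,$$
that is, $r(x)\ge d/(2n+1)$. It remains to make the output orthogonal to $e_n$.

Fix $f_0$ in advance. We may assume that the method requests exactly $n$ products with $A^*$. After $k$ of them, the vectors $e_0,\dots,e_{k-1}$ and $f_0,\dots,f_k$ will have been fixed. At that stage, we answer requests as follows.

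- To a request for $Av$, answer $\sum_{j<k}\langle v,e_j\rangle Ae_j$.
- To a request for $A^*w$, first choose $e_k$ orthogonal to the earlier $e_j$ and to all vectors submitted to $A$. Choose $f_{k+1}$ orthogonal to the earlier $f_j$ and to all vectors submitted to $A^*$, including $w$. Then answer $\sum_{j\le k}\langle w,Ae_j\rangle e_j$.

Finally, choose $e_n$ orthogonal to the earlier $e_j$, to all vectors submitted to $A$, and to the output.

The vector $Ae_j$ involves only $f_j$ and, if $j<n$, $f_{j+1}$. So every answer uses only vectors already fixed. By the orthogonality conditions, every answer agrees with the final operator (16). ∎

**Remark 3.10** The constant $1/(2n+1)$ is also optimal within the particular format (1). Take $N=M=R=1$, $U_1=I$ and $T_1=P_{\{\lambda q\}}$, and let $A_1$ be $\lambda$ times the operator in (16). The stacked operator has norm $\sqrt{1+\lambda^2}$, so the ratio of the lower bound to (15) tends to $1$ as $\lambda\to\infty$.

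## 4 Application

### 4.1 Generalized split system of common fixed-point problem

In problem (1), the mapping $T$ is $\xi$-averaged, where $\xi$ is the largest of the averagedness constants. By Lemma 2.4, $I-\frac1{2\xi}(I-T)=J_G$ for a maximal monotone operator $G$.

In the split minimization, inclusion and equilibrium problems of [10, Sect. 4], we have $\xi=\frac12$. There $J_{\gamma G}$ is obtained by multiplying the proximal or resolvent parameter by $\gamma$. In general, for $\gamma\ge1$, the point $J_{\gamma G}v$ is the fixed point of the contraction $p\mapsto J_G(v/\gamma+(1-1/\gamma)p)$. This inner problem does not involve the linear operators.

**Theorem 4.1** *Let $T$ be $\xi$-averaged, let $Q=F(T)$, and assume (A1) and (A3).*

*(a) With $P=\frac12(I+T)$, Algorithm 3.1 converges strongly to $P_\Gamma x_0$.*

*(b) With $P=J_{\gamma G}$, where $\gamma>0$, it satisfies*
$$\|(I-T)Ax_n\|\le2\xi\|A\|d\Big(\frac1{2n+1}+\sqrt{5/\gamma}\Big).$$

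*(c) No method of the kind in Theorem 3.9 can guarantee a bound below $2\xi\|A\|d/(2n+1)$, even with full knowledge of $T$.*

*Proof* Put $\Lambda=\|A\|d$. Since $\|s_k\|^2\ge2\tau_k\|b_k\|^2$, we have $0\le m_k\le d^2-\tau_k^2\|b_k\|^2$. Hence $\tau_k\|b_k\|\le d$. By (6), (8) and Lemma 3.7, $\{y_k\}$ is bounded.

If $b_k\neq0$, then $|\mu_k|\le\|u_k\|\|Ab_k\|/\|b_k\|$, so (8) and (13) give $|\eta_k-\tau_k|\|Ab_k\|\le3\|u_k\|\le3\Lambda$. From
$$y_k-\bar x=(z_k-\bar x)-\tau_kb_k-(\eta_k-\tau_k)b_k$$
we obtain $\|A(y_k-\bar x)\|\le5\Lambda$. Therefore $\|A(x_n-\bar x)\|\le5\Lambda$.

In case (b), let $J=J_G$. In case (a), let $J=P$ and $\gamma=1$. Put $g_n=(I-J)Ax_n$. In both cases, $(JAx_n,g_n)$ and $(p_k,u_k/\gamma)$ belong to the graph of one monotone operator, so
$$\langle g_n-u_k/\gamma,\ JAx_n-p_k\rangle\ge0 .$$
Average over $k$, and use (5) and $\|JAx_n-A\bar x\|\le5\Lambda$. This gives

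$$\|g_n\|^2\le\frac{\Lambda\|g_n\|}{2n+1}+\frac1\gamma\big\langle\!\big\langle\,\sigma_k+5\Lambda\|u_k\|\,\big\rangle\!\big\rangle_n. \tag{17}$$

(a) By (12), $\sigma_k=\langle a_k,y_k-\bar x\rangle-\frac14(\|s_{k+1}\|^2-\|s_k\|^2)$. Since $a_k\to0$, $s_0=0$ and $\sigma_k\ge0$, we get $\sum_{k\le n}\sigma_k=o(n)$. Lemma 2.2 gives $\sigma_k\ge(1/\xi-1)\|u_k\|^2$. Thus the average in (17) tends to zero, and $g_n\to0$. By Lemma 2.2, all weak cluster points of $\{x_n\}$ lie in $\Gamma$. Now apply Lemma 3.7.

(b) By (13), $\sigma_k+5\Lambda\|u_k\|\le\frac12(\Lambda^2-\|u_k\|^2)+5\Lambda\|u_k\|\le5\Lambda^2$. Insert this in (17), solve for $\|g_n\|$, and use $(I-T)Ax_n=2\xi g_n$.

(c) Apply Theorem 3.9 with the $\xi$-averaged mapping $Tv=v-2\xi(v-q)$. ∎

Letting $\gamma\to\infty$ in (b) shows that the value in (c) is sharp when only products with $A^*$ are counted.

### 4.2 Constrained and inconsistent split feasibility problems

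We now drop (A3) and take $P=P_Q$, where $Q$ is nonempty, closed and convex. Let $C\subset H$ be closed and convex, with $x_0\in C$. We keep $y_0=x_0$, $s_0=0$, $b_0=0$, STEPS 3 and 4, and the definition of $\beta_n$. Only the choice of $y_n$ changes.

**Lemma 4.2** *Let $0<t\le\|A\|^{-2}$, $w_0=x_0$ and $w_{n+1}=2P_C(w_n-tb_{n+1})-w_n$. Suppose that $\langle u_n,A(w_n-y_n)\rangle\ge0$ for all $n$. Then*
$$r(x_n)\le r(x)+\frac{\|x-x_0\|}{\sqrt t\,(2n+1)}\qquad\text{for all }x\in C\text{ and }n\ge0.$$

*Proof* Fix $x\in C$. Put $v_n=w_n-x$ and
$$V_n=t^{-1}\|v_n+tb_n\|^2+\|s_n\|^2-t\|b_n\|^2=t^{-1}\|v_n\|^2+2\langle s_n,Av_n\rangle+\|s_n\|^2 .$$
Then $V_n\ge\|Av_n+s_n\|^2$. By the hypothesis, and by (4) with $q=P_QAx$,

$$\langle u_n,Av_n+s_n-u_n\rangle\ge\langle u_n,p_n-Ax\rangle\ge-\|u_n\|\,r(x). \tag{18}$$

In particular, $\|u_n\|\le\sqrt{V_n}+r(x)$.

We have $w_{n+1}+tb_{n+1}=(2P_C-I)(w_n-tb_{n+1})$. The mapping $2P_C-I$ is nonexpansive and fixes $x$, so $\|v_{n+1}+tb_{n+1}\|\le\|v_n-tb_{n+1}\|$. Using (12) and (18), we obtain
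$$\begin{aligned}
V_{n+1}&\le t^{-1}\|v_n\|^2-2\langle s_{n+1},Av_n\rangle+\|s_{n+1}\|^2\\
&=V_n-4\langle u_n,Av_n+s_n-u_n\rangle\le\big(\sqrt{V_n}+2r(x)\big)^2 .
\end{aligned}$$
Hence $\|u_n\|\le\|x-x_0\|/\sqrt t+(2n+1)r(x)$, and (5) completes the proof. ∎

**Theorem 4.3** *(a) (Known norm, exact constraint.) Let $y_{n+1}=2P_C(y_n-\|A\|^{-2}b_{n+1})-y_n$. Then $x_n\in C$, and*

$$r(x_n)\le r(x)+\frac{\|A\|\,\|x-x_0\|}{2n+1}\qquad\text{for all }x\in C. \tag{19}$$

*(b) (Unknown norm, exact scalar search.) Let $C=H$. Let $y_n$ minimize $\operatorname{dist}(Ay+s_n,Q)$ over the segment*
$$\{x_0-2t(b_1+\dots+b_n):0\le t\le\beta_n\}.$$
*Then (19) holds for all $x\in H$.*

*Proof* (a) Apply Lemma 4.2 with $t=t_*$, so that $w_n=y_n$. Since $\frac12(y_k+y_{k+1})\in C$, identity (14) shows that $x_n\in C$.

(b) The segment is compact; it reduces to $\{x_0\}$ if $\beta_n=\infty$. It contains the point $w_n=x_0-2t_*(b_1+\dots+b_n)$. By Lemma 2.3, optimality of $y_n$ gives $\langle u_n,A(w_n-y_n)\rangle\ge0$. Apply Lemma 4.2 with $t=t_*$. ∎

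Both variants apply $A$ and $A^*$ once per iteration, and (19) is sharp by Theorem 3.9. The method in (a) uses the same operations per iteration as the CQ algorithm. It therefore determines the exact complexity of the classical problem $x\in C$, $Ax\in Q$ when the norm is known. The use of a search to remove a step size in (b) follows the principle of Drori and Taylor [9].

## 5 Numerical result

The calculations in this section are done by hand. We report no computer experiments.

**Example 5.1** Take (16) with $n=1$ in $\mathbb R^2$:
$$A=\begin{pmatrix}1/\sqrt2&0\\-1/2&1/\sqrt2\end{pmatrix},\qquad Q=\{(\sqrt2,0)\},\qquad x_0=0 .$$
Here $\|A\|=1$ and $d=\sqrt6$. Algorithm 3.1 gives
$$s_1=(-2\sqrt2,0),\quad b_1=(-2,0),\quad z_1=(2,0),\quad \beta_1=\tfrac43,\quad \tau_1=1,\quad c_1=0 .$$
Thus $\eta_1=1=\|A\|^{-2}$, although the norm was not supplied. The output is $x_1=(\frac43,0)$, and $r(x_1)=\sqrt6/3$, so (15) holds with equality.

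Table 1 compares guarantees for consistent problems with projections. Its first row is obtained by summing inequality (16) of [10].

**Table 1** Iterations after which each bound ensures $r\le10^{-3}\|A\|d$

| Method | Uses the norm | Bound on $r/(\lVert A\rVert d)$ | Iterations |
|---|---|---|---|
| (3) with $\theta_n=0$, $\rho_n=1$, best iterate | no | $1/\sqrt{n+1}$ | 999,999 |
| Fast gradient [3] | yes | $2/(n+1)$ | 1,999 |
| Optimized gradient [13] | yes | $\sqrt2/(n+1)$ | 1,414 |
| Algorithm 3.1 | no | $1/(2n+1)$ | 500 |

By Theorem 3.9, no deterministic method can ensure this accuracy with 499 applications of $A^*$.

## Conclusions

For consistent problems (2), the optimal deterministic residual after $n$ applications of $A^*$ is exactly $\|A\|d/(2n+1)$. A strongly convergent method with closed-form step sizes attains it without any information about $\|A\|$. We have not determined whether a norm-free method can attain the same value with only one projection per iteration, or while keeping its outputs in a prescribed set $C$.
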